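# Second-Order Risk of Regularization in Non-Smooth Parametric Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Many regularizers and losses used in statistical learning are convex but not differentiable. Liang, Bach, Bouchard and Jordan computed the change in expected risk caused by a smooth regularizer of strength $1/n$ under a smooth loss, and asked for a non-smooth theory. We derive a two-term expansion that holds uniformly over all convex Lipschitz regularizers and all strengths from $n^{-1}$ to $n^{-1/2}$. The loss may also be non-smooth. We obtain the optimal remainder, up to logarithms, both with and without a Cramér condition. The expansion locates the best strength of a polyhedral penalty. At strength $1/n$, it also holds to order $n^{-2}$ for quantile regression and support vector machines with an intercept and at least three continuous covariates, where Cramér's condition fails.

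## 1 Introduction

A regularizer is useful to the extent that it lowers the expected risk of an estimator. In a parametric model this effect is small, so comparing regularizers requires exact constants. Liang, Bach, Bouchard and Jordan [17, Theorem 2] supplied them for thrice-differentiable losses and regularizers. In their notation, a regularizer of order $1/n$ changes the risk by approximately $\mathbb L\,n^{-2}$, where

$$\mathbb L=\tfrac12\dot{\mathcal R}^\top\ddot{\mathcal L}^{-1}\dot{\mathcal R}-\operatorname{tr}\{\mathcal I_{\ell\ell}\ddot{\mathcal L}^{-1}\ddot{\mathcal R}\ddot{\mathcal L}^{-1}\}-2\mathcal B^\top\dot{\mathcal R}+\operatorname{tr}\{\mathcal I_{\ell r}\ddot{\mathcal L}^{-1}\}.\tag{1}$$

They left non-smooth losses and regularizers as an open problem.

There are two obstacles. At a kink of the regularizer, $\dot{\mathcal R}$ and $\ddot{\mathcal R}$ do not exist, and $1/n$ is no longer the right strength. With a piecewise linear loss, the estimator jumps between vertices as the strength varies, so it has no Taylor expansion.

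In this paper, we replace the derivatives of the regularizer by its proximal map, and we differentiate only population quantities. The key idea is to add a small random linear term to the objective, write the resulting change in risk as an exact integral, and then remove the added term. Section 2 gives the general theory and Section 3 applies it. Proofs are in the appendices.

## 2 General theory

### 2.1 Notation

Dots denote derivatives in $\theta\in\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm and $B_s$ for the closed ball of radius $s$ about $0$. For a symmetric rank-3 tensor $\mathcal T$, the contractions $\mathcal T[u]$, $\mathcal T[u,u]$ and $\mathcal T[u,u,u]$ are a matrix, a vector and a scalar. For a matrix $A$, we put $\mathcal T[A]_i=\sum_{jk}\mathcal T_{ijk}A_{jk}$.

The notation $\tilde O(a_n)$ means $O(a_n\log^Cn)$ for some $C$. A quantity is *negligible* if it is $O(n^{-K})$ for every $K$. Constants may depend on the model and on the constants in our assumptions. In Theorems 1 and 2 they do not otherwise depend on the regularizer.

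### 2.2 Setup

Let $Z_1,\dots,Z_n$ be i.i.d. copies of $Z$. Put $\mathcal L(\theta)=\mathbb E\ell(Z;\theta)$ and $L_n(\theta)=\frac1n\sum_i\ell(Z_i;\theta)$. To keep expected risks finite, we work on a compact convex set $\Theta$. Let $\hat\theta_n$ minimize $L_n+R_n$ over $\Theta$, and let $\hat\theta_n^0$ minimize $L_n$. Ties may be broken in any measurable way. The *relative risk* is

$$\mathbb L_n=\mathbb E[\mathcal L(\hat\theta_n)-\mathcal L(\hat\theta_n^0)].\tag{2}$$

**Assumption 1** (Convex loss). *Each $\ell(z;\cdot)$ is convex and $G$-Lipschitz on $\Theta$, where $G\ge1$. The risk $\mathcal L$ is finite and has a minimizer $\theta_\infty$ in the interior of $\Theta$.*

**Assumption 2** (Smooth population). *For some $\alpha\in(0,1]$, near $\theta_\infty$ the risk is $C^{3,\alpha}$ and $\mathcal I(\theta)=\operatorname{Cov}\dot\ell(Z;\theta)$ is $C^{1,\alpha}$. Both $\ddot{\mathcal L}(\theta_\infty)$ and $\mathcal I(\theta_\infty)$ are positive definite.*

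The score $\dot\ell(Z;\theta)$ exists almost surely at each such $\theta$ (Appendix A.1). Risks are invariant under affine reparametrization. Unless stated otherwise, we therefore use coordinates in which

$$\theta_\infty=0,\qquad \ddot{\mathcal L}(0)=I .$$

**Assumption 3** (Convex regularizer). *The function $r:\mathbb R^d\to\mathbb R$ is non-random, convex and $\Lambda$-Lipschitz, with $1\le\Lambda\le G\sqrt n$. Both $r$ and $\Lambda$ may depend on $n$.*

We first take $R_n=r/n$, whose strength $\Lambda/n$ ranges from $n^{-1}$ to order $n^{-1/2}$. A convex Lipschitz function on $\Theta$ extends to $\mathbb R^d$ with the same constant, so quadratic penalties are included.

Our sharper statements concern two kinds of model.

**Definition 1** (Cramér model). *For some neighborhood $N$ of $\theta_\infty$,*
$$\limsup_{|\xi|\to\infty}\ \sup_{\theta\in N}|\mathbb E e^{i\xi^\top\dot\ell(Z;\theta)}|<1 .$$

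It suffices that the law of the score at $\theta_\infty$ have an absolutely continuous component and be continuous there in total variation. An example is least squares when the covariates and response have a compactly supported joint density.

**Definition 2** (Intercept model). *In the original coordinates, $z=(x,y)$ and $x=(1,\tilde x)$, where $\tilde x$ is bounded and has a density on $\mathbb R^{d-1}$, with $d\ge4$. The loss is either the quantile loss $(x^\top\theta-y)_+-\tau(x^\top\theta-y)$ with $0<\tau<1$, or the hinge loss $(1-yx^\top\theta)_+$ with $y=\pm1$.*

An intercept model is never a Cramér model, because the first coordinate of its score is lattice-valued.

### 2.3 Asymptotic expansion of the relative risk

| Quantity | Meaning |
|---|---|
| $\mathcal I=\mathcal I(0)$ | score covariance, called $\mathcal I_{\ell\ell}$ in (1) |
| $\mathcal T=\nabla^3\mathcal L(0)$ | third derivative of the risk |
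| $\kappa=\mathbb E[\dot\ell(Z;0)^{\otimes3}]$ | third moment of the score |
| $\Gamma[s]_{ij}=\frac12\sum_k(\partial_i\mathcal I_{jk}+\partial_j\mathcal I_{ik}-\partial_k\mathcal I_{ij})(0)\,s_k$ | dependence between curvature and score |
| $U\sim\mathcal N(0,\mathcal I)$, with density $\phi$; $S=\mathcal I^{-1}U$ | limiting estimation error |
| $e=\frac12\kappa[\mathcal I^{-1}]^\top S-\frac16\kappa[S,S,S]$ | skewness correction |
| $v(u)=\frac12\mathcal T[u,u]-\Gamma[S]u$ | correction to the gradient |
| $\mathcal B=\frac12\ddot{\mathcal L}^{-1}\nabla_\theta\operatorname{tr}\{\ddot{\mathcal L}(\theta)^{-1}\mathcal I(\theta)\}$ at $\theta_\infty$ | the vector $\mathcal B$ of (1) |

Table 1: Population quantities. None requires a second derivative of the loss. For smooth losses, $\mathcal B$ agrees with [17, Proposition 1].

The regularizer enters through the proximal map

$$\Pi(w)=\operatorname*{argmin}_u\ \tfrac12|u-w|^2+r(u/\sqrt n).\tag{3}$$

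This map is Lipschitz. Its Jacobian is symmetric and satisfies $0\preceq\nabla\Pi\preceq I$ almost everywhere. Inside expectations, $\Pi$ and $\nabla\Pi$ are evaluated at $U$.

**Theorem 1.** *Let Assumptions 1–3 hold and let $R_n=r/n$. Then*

$$\mathbb L_n=\mathbb L^{(1)}(\Pi)\,n^{-1}+\mathbb L^{(2)}(\Pi)\,n^{-3/2}+\mathcal E_n,\tag{4}$$

*where*

$$\mathbb L^{(1)}(\Pi)=\tfrac12\mathbb E\big[|\Pi|^2-|U|^2\big],\tag{5}$$

$$\mathbb L^{(2)}(\Pi)=\mathbb E\Big[\tfrac12e|\Pi|^2+\tfrac16\mathcal T[\Pi,\Pi,\Pi]-\Pi^\top(\nabla\Pi)\,v(\Pi)\Big].\tag{6}$$

*Uniformly in $r$ and $\Lambda$:*

*(a) in every model, $\mathcal E_n=\tilde O(n^{-3/2})$;*

*(b) in a Cramér model, $\mathcal E_n=\tilde O(\Lambda n^{-2-\alpha/2})$.*

Proof: see Appendix A. The expansion has three ingredients:

- *Gaussian denoising.* The term $\mathbb L^{(1)}$ is the change in risk from applying $\Pi$ to a Gaussian error. It contains the squared bias and the variance reduction of (1).
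- *Asymmetry.* The first two terms of (6) account for the skewness of the score and the cubic part of the risk.
- *Response to curvature.* The empirical risk is not exactly quadratic, and its curvature is correlated with its gradient. The vector $v$ records both effects. The Jacobian $\nabla\Pi$ transmits them in the directions where the regularizer lets the estimate move.

Neither bound can be improved beyond logarithms when $\alpha=1$.

**Proposition 1** (Sharpness). *There are one-dimensional models with $\alpha=1$ and the following properties.*

*(a) In one of them, suitable regularizers give $|\mathcal E_n|\asymp\Lambda n^{-2}$ for odd $n$ and $1\le\Lambda\le\sqrt n$. In particular, (1) fails in this model.*

*(b) In another, which is a Cramér model, suitable regularizers give $|\mathcal E_n|\asymp\Lambda n^{-5/2}$ for $1\le\Lambda\le\sqrt n$.*

Proof: see Appendix B.

#### 2.3.1 Data-dependent regularizers and intercepts

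At strength $1/n$ we can also treat intercept models and add a random part, which need not be convex.

**Assumption 4** (Random part). *There are a matrix $A$, a bounded function $b$ with $\mathbb Eb(Z)=0$, and $\gamma_0>0$ for which the following holds with probability $1-O(n^{-3})$. The function $Q_n$ is $G$-Lipschitz on $\Theta$. For $|\theta|\le n^{-1/2}\log n$, it is differentiable and*

$$\Big|\dot Q_n(\theta)-A\theta-\frac1n\sum_ib(Z_i)\Big|\le Gn^{-1/2-\gamma_0}.$$

**Theorem 2.** *Let Assumptions 1–4 hold with $\Lambda\le G$, and let $R_n=(r+Q_n)/n$. In a Cramér model or an intercept model, there is $c>0$ such that, uniformly in $r$,*

$$\mathbb L_n=\mathbb L^{(1)}(\Pi)n^{-1}+\mathbb L^{(2)}(\Pi)n^{-3/2}+\big(\mathbb E[b(Z)^\top\dot\ell(Z;0)]-\operatorname{tr}\{A\mathcal I\}\big)n^{-2}+O(n^{-2-c}).\tag{7}$$

Proof: see Appendix A. Assumptions 1 and 2 remain in force in the following corollaries, which are proved in Appendix C.

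### 2.4 Rate of regularization strength

For a smooth regularizer, formula (1) survives non-smoothness of the loss.

**Corollary 1** (Smooth regularizer). *Consider a Cramér or intercept model. Let $R_n(\theta)=n^{-2}\sum_i\varrho(Z_i;\theta)$, where the first three derivatives of $\varrho$ are uniformly bounded. Then $\mathbb L_n=\mathbb Ln^{-2}+O(n^{-2-c})$. Here $\mathbb L$ is given by (1), with $\dot{\mathcal R}=\mathbb E\dot\varrho$, $\ddot{\mathcal R}=\mathbb E\ddot\varrho$ and $\mathcal I_{\ell r}=\mathbb E[\dot\ell\dot\varrho^\top]$ evaluated at $\theta_\infty$.*

A kink in the regularizer changes the order of the relative risk. Fix a convex Lipschitz function $\varrho$, and put

$$K=\partial\varrho(0),\qquad\varrho_1(u)=\max_{k\in K}k^\top u,\qquad P=eU+(d-U^\top S)\,v(U).$$

**Corollary 2** (Regularizer with a kink). *Consider a Cramér or intercept model, and let $R_n=\lambda\varrho/n$ with fixed $\lambda\ge0$. Then*

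$$\mathbb L_n=-\lambda\,\mathbb E\varrho_1(U)\,n^{-3/2}+o(n^{-3/2}),$$

*and $\mathbb E\varrho_1(U)>0$ exactly when $\varrho$ is not differentiable at $0$.*

*Suppose also that $\varrho(\theta)=\varrho(0)+\varrho_1(\theta)+\varrho_2(\theta)+o(|\theta|^2)$, with $\varrho_2$ locally bounded and positively homogeneous of degree two. Then*

$$\mathbb L_n=-\frac{\lambda\,\mathbb E\varrho_1(U)}{n^{3/2}}+\frac{\frac12\lambda^2\mathbb E|\dot\varrho_1(U)|^2-2\lambda\mathbb E\varrho_2(U)-\lambda\mathbb E[P^\top\dot\varrho_1(U)]}{n^2}+o(n^{-2}).\tag{8}$$

*If $K$ is symmetric about a point $k_0$, then $\mathbb E[P^\top\dot\varrho_1(U)]=2\mathcal B^\top k_0$.*

### 2.5 Oracle regularizer

By (8), no fixed $\lambda$ is asymptotically optimal at a kink. Since Theorem 1 is uniform in the strength, we can follow the risk out to its minimum.

For $m\ge0$, let $\Pi_m(w)$ be $w$ minus its projection on $mK$. Put

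$$\mathcal D(m)=\tfrac12\mathbb E[\operatorname{dist}(U,mK)^2-|U|^2],\qquad\mathcal C(m)=\mathbb L^{(2)}(\Pi_m).$$

**Corollary 3** (Oracle strength). *Consider a Cramér model with $\alpha=1$. Let $R_n=\lambda\varrho/n$, where $\varrho$ is polyhedral, $K$ is not a single point, and $0\notin K$. Then $\mathcal D$ has a unique minimizer $m^*>0$, and $\mathcal D(m^*)<0$. For every fixed $M>m^*$,*

$$\inf_{0\le\lambda\le M\sqrt n}\mathbb L_n=\mathcal D(m^*)n^{-1}+\mathcal C(m^*)n^{-3/2}+\tilde O(n^{-2}).\tag{9}$$

*Every $\lambda$ in this range that performs at least as well as $m^*\sqrt n$ equals $m^*\sqrt n+\tilde O(1)$.*

### 2.6 Plugin regularizer

The two-stage procedure of [17] estimates the strength of a smooth penalty from a preliminary unregularized fit. Its risk formula also extends to non-smooth losses.

**Corollary 4** (Plugin). *Consider a Cramér or intercept model. Let $R_n(\theta)=f(\hat\theta_n^0)\varrho(\theta)/n$, where $\varrho$ is $C^3$ and $f$ is $C^2$ near $\theta_\infty$. Let $\mathbb L$ be (1) for the regularizer $f(\theta_\infty)\varrho/n$. In any coordinates,*

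$$n^2\mathbb L_n=\mathbb L-\dot f^\top V\dot\varrho+O(n^{-c}),\qquad V=\ddot{\mathcal L}^{-1}\mathcal I\ddot{\mathcal L}^{-1}.$$

## 3 Applications of the theory

In this section we use the original coordinates.

### 3.1 The lasso

**Setup** Take any Cramér or intercept model, and let $R_n=\lambda\|\theta\|_1/n$. Let $\sigma=\operatorname{sign}(\theta_\infty)$, and let $N$ index the zero coordinates of $\theta_\infty$.

**Asymptotic analysis** Here $\varrho_1(u)=\sigma^\top u+\sum_{j\in N}|u_j|$ and $\varrho_2=0$, and $K$ is symmetric about $\sigma$. For fixed $\lambda$, (8) and the arcsine formula for Gaussian signs give

$$\begin{aligned}\mathbb L_n={}&-\frac{\lambda}{n^{3/2}}\sum_{j\in N}\sqrt{\frac{2V_{jj}}\pi}-\frac{2\lambda\,\mathcal B^\top\sigma}{n^2}\\&+\frac{\lambda^2}{2n^2}\Big(\sigma^\top\ddot{\mathcal L}^{-1}\sigma+\frac2\pi\sum_{j,k\in N}(\ddot{\mathcal L}^{-1})_{jk}\arcsin\frac{V_{jk}}{\sqrt{V_{jj}V_{kk}}}\Big)+o(n^{-2}).\end{aligned}$$

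In a Cramér model with $\alpha=1$, Corollary 3 gives the best strength whenever some but not all coordinates vanish.

### 3.2 Quantile regression and support vector machines

**Setup** Take $x$ as in Definition 2. For the quantile loss, suppose that $y$ is integrable and that its conditional density $p(y\mid x)$ is positive and bounded, with two bounded derivatives in $y$. Write $F(\cdot\mid x)$ for its distribution function. Then

$$\ddot{\mathcal L}(\theta)=\mathbb E[p(x^\top\theta\mid x)xx^\top],\qquad \mathbb E[\dot\ell\dot\ell^\top]=\mathbb E\big[\{\tau^2+(1-2\tau)F(x^\top\theta\mid x)\}xx^\top\big],$$

so Assumption 2 holds with $\alpha=1$.

For the hinge loss, the moments of the score are integrals over half-spaces. They are smooth in $\theta$ if the class-conditional densities of $\tilde x$ are smooth with compact support and the optimal slope is non-zero. In that case only positive definiteness needs to be assumed.

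**Plugin regularization** Consider median regression with $\mathbb Exx^\top=I$ and independent symmetric noise whose density at zero is $p_0$. Then $\ddot{\mathcal L}=p_0I$, $\mathcal I=I/4$ and $\mathcal B=0$.

Write $\tilde\theta$ for the $d-1$ slopes and suppose $\tilde\theta_\infty\ne0$. Take $\varrho(\theta)=\frac12|\tilde\theta|^2$, and take $f(\theta)=a/|\tilde\theta|^2$ near $\theta_\infty$. Corollary 4 gives

$$n^2\mathbb L_n\to\frac1{|\tilde\theta_\infty|^2}\Big(\frac{a^2}{2p_0}-\frac{a(d-3)}{4p_0^2}\Big).$$

This James–Stein rule therefore improves on unregularized median regression for large $n$ whenever $0<a<(d-3)/(2p_0)$.

## 4 Related work and discussion

**Relationship to risk expansions** The closest work is [17], from which we take the problem, the relative risk and the plugin procedure. Lam [15] and Lam and Wang [16] study when perturbations can improve on empirical risk minimization. The second-order regularity conditions of [16] postulate an expansion of the unperturbed estimator.

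Ruckdeschel [21] expands the mean squared error of scalar location estimators with monotone scores, and Definition 1 is the multivariate form of his condition. Franguridi, Gafarov and Wüthrich [8] compute the $1/n$ bias of quantile regression. For smooth losses, the trace form of $\mathcal B$ underlies the bias-reducing penalty of Kosmidis and Lunardon [14].

**Relationship to first-order theory** The proximal limit of a penalized estimator goes back to Knight and Fu [12]; see [3, 9] for general penalties and losses. The distance formula behind $\mathcal D$ is known from Gaussian denoising [18]. The leading term of (4) is thus the expected one. Our contributions are the correction (6) and the sharp uniform remainders. In Theorem 1(b), the remainder shrinks with the regularizer and still resolves the $n^{-2}$ effects in (1).

**Relationship to density approximations** Determinant formulas for the density of an estimator appear in [13, 22, 1]. De Angelis, Hall and Young [7] obtain Edgeworth expansions for $L_1$ regression with an intercept. Portnoy [19] adds a small independent perturbation in his Fourier analysis of regression quantiles. The change of variables induced by a random linear term is also used in private learning [5].

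Our proofs further use the convexity argument of Hjort and Pollard [10], the integration by parts of Chern, Levine and Nirenberg [6], and the double-divergence form of Hessian minors [11].

**Last remarks** We require a convex loss, which [17] does not. Other lattice models are covered only by Theorem 1(a). These include intercept models with one or two covariates, and the binomial example of [17]. The non-parametric problem posed there remains open.

## A Proof of Theorem 1 and Theorem 2

Throughout, $n$ is large, $\rho=n^{-1/2}\log n$, and $\mu=\Lambda/\sqrt n\le G$. We regard each loss as a convex Lipschitz function on $\mathbb R^d$, extending it from $\Theta$ if necessary. The three statements differ in the choice of a function $\beta$ and a scale $s_n$:

| Statement | $\beta(z)$ | $s_n$ |
|---|---|---|
| Theorem 1(a) | $0$ | $1/c_0$ |
| Theorem 1(b) | $0$ | $1/n$ |
| Theorem 2 | $b(z)-A\dot\ell(z;0)$ | $n^{-1/2-\gamma}$ |

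Here $\gamma=\min\{\gamma_0/2,\alpha/2,1/(16d)\}$, and $c_0$ is a small constant fixed in Section A.3. In all cases $\beta$ is bounded with mean zero. Write $\beta_i=\beta(Z_i)$ and let $\bar\beta$ be their average. For $0\le\nu\le1$, set

$$F_\nu(\theta)=nL_n(\theta)+\nu\{r(\theta)+\bar\beta^\top\theta\},\qquad F_\nu^*(t)=\max_{\theta\in\Theta}\{t^\top\theta-F_\nu(\theta)\}.$$

The set of maximizers is $\partial F_\nu^*(t)$. For almost every $t$ it is a single point, which we call $\theta_\nu(t)$.

We first derive an exact formula for the change in risk when $t$ is random (Section A.2) and bound its terms (Sections A.3 and A.4). We then remove the randomness in $t$ (Section A.5) and evaluate the formula (Section A.6).

### A.1 Consequences of convexity

For convex $f$, let $\Delta f$ denote its Laplacian, which is a non-negative measure.

**Lemma 1.** *If $f$ is convex on $\mathbb R^d$, then $\operatorname{diam}\partial f(B_s)\le Cs^{1-d}\Delta f(B_{4s})$.*

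*Proof.* Rescale to $s=1$, and subtract a supporting affine function so that $f\ge0=f(0)$. The average $\bar f(t)$ of $f$ over the sphere of radius $t$ is convex and non-decreasing. It satisfies $\bar f'(t)=c_dt^{1-d}\Delta f(B_t)$ almost everywhere. Hence $\bar f(3)\le C\Delta f(B_4)$, and so $\int_{B_3}f\le C\Delta f(B_4)$.

Jensen's inequality on unit balls gives $\sup_{B_2}f\le C\Delta f(B_4)$. Every subgradient on $B_1$ has norm at most $\sup_{B_2}f$. ∎

Since $\mathbb E\Delta\ell=\Delta\mathcal L$ is bounded near $0$, Lemma 1 gives

$$\mathbb E\operatorname{diam}\partial\ell(Z;\theta+B_s)\le Cs\tag{10}$$

for small $\theta$ and $s$. In particular, the score exists almost surely at each such $\theta$, and it is Lipschitz in $\theta$ as a map into $L^1$.

**Lemma 2.** *Outside an event of negligible probability, $|\dot L_n(0)|\le\rho/4$ and the following holds. For every $m\le3G\sqrt n$ and every $m$-Lipschitz $f$, each minimizer of $nL_n+f$ on $\Theta$ satisfies*
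$$|\theta+\dot L_n(0)|\le n^{-3/5}+5m/n .$$
*In particular, it lies in $B_\rho$.*

*Proof.* The first claim is Hoeffding's inequality. For $|\theta|\le\rho$, the variable $\ell(Z;\theta)-\ell(Z;0)-\theta^\top\dot\ell(Z;0)$ lies in $[0,C\rho]$ and has mean $\frac12|\theta|^2+O(\rho^3)$. Its variance is therefore $O(\rho^3)$. Bernstein's inequality and a union bound over an $n^{-2}$-net show that, outside an event of negligible probability,

$$nL_n(\theta)-nL_n(0)=n\theta^\top\dot L_n(0)+\tfrac n2|\theta|^2+O(n^{-2/9})\quad\text{on }B_\rho.$$

Put $\theta'=-\dot L_n(0)$ and $a=n^{-3/5}+5m/n$. Since $na^2\ge n^{-1/5}$, we have $nL_n(\theta)-nL_n(\theta')\ge na^2/4$ on the sphere $|\theta-\theta'|=a$. By convexity, outside the sphere this difference is at least $\frac14na|\theta-\theta'|>m|\theta-\theta'|$. No such point can minimize $nL_n+f$. ∎

In the setting of Theorem 2, Lemma 2 and Assumption 4 give $|\dot Q_n(\hat\theta_n)-\bar\beta|\le s_n$. Optimality gives $-\dot Q_n(\hat\theta_n)\in\partial(nL_n+r)(\hat\theta_n)$. Thus in all three settings, with probability $1-O(n^{-3})$,

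$$\hat\theta_n\in B_\rho\cap\partial F_1^*(B_{s_n}),\qquad\hat\theta_n^0\in B_\rho\cap\partial F_0^*(0).\tag{11}$$

### A.2 An exact formula

Let $\operatorname{cof}M$ be the cofactor matrix, equal to $1$ when $d=1$. By Piola's identity, the cofactor matrix of a Hessian is divergence-free. For a smooth family of gradient maps $X_\nu$ and a smooth function $k$, it follows that
$$\partial_\nu[k(X_\nu)\det\nabla X_\nu]=\operatorname{div}[k(X_\nu)\operatorname{cof}(\nabla X_\nu)\partial_\nu X_\nu].$$
Hence, for compactly supported $h\in C^1$,

$$\frac d{d\nu}\int h\,k(X_\nu)\det\nabla X_\nu=-\int k(X_\nu)\,\nabla h^\top\operatorname{cof}(\nabla X_\nu)\,\partial_\nu X_\nu.\tag{12}$$

Fix an even Schwartz probability density $k_1$ that is positive on $B_4$ and has Fourier transform supported in $B_1$. For example, normalize the square of the Fourier transform of an even non-negative bump supported in $B_{1/4}$. Let $k_s(t)=s^{-d}k_1(t/s)$, and let $T\sim k_{s_n}$ be independent of the data.

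Fix a smooth cutoff $0\le\chi\le1$ that equals $1$ on $B_1$ and is supported in $B_2$. Put

$$h(\theta)=\{\mathcal L(\theta)-\mathcal L(0)\}\chi(\theta/\rho),\qquad g(\theta)=\theta\chi(\theta/\rho).$$

Then $|\nabla h|\le C\rho$ and $\|\nabla g\|\le C$. For $s_n\le s\le n^{1/4}$, we study

$$\Delta_n=\mathbb E[h(\theta_1(T))-h(\theta_0(T))],\qquad\Omega_{\nu,s}=-\mathbb E\int\nabla k_s(t)^\top g(\theta_\nu(t))\,dt .$$

**Smoothing** If the objectives converge uniformly on $\Theta$, their optimizers converge for almost every $t$. By dominated convergence, so do $\Delta_n$ and $\Omega_{\nu,s}$.

When $r$ is approximated by its mollifications, the proximal maps converge locally uniformly and their Jacobians converge weak-$*$. Expressions (5) and (6) then converge, because they are affine in $\nabla\Pi$. In estimating $\Delta_n$ and $\Omega_{\nu,s}$, we may therefore assume that $r$ is smooth. Our bounds will use only its Lipschitz constant.

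With $n$ and this smooth $r$ fixed, we also convolve the loss with a smooth probability density supported in $B_\delta$, and let $\delta\to0$. Section A.4 specifies a one-dimensional convolution for intercept models. All bounds below hold uniformly for $\delta$ sufficiently small in terms of $n$.

Write $\psi_i$ and $H_i\succeq0$ for the gradient and Hessian of the $i$th smoothed loss. Near $0$, both $\psi_i$ and $\mathbb EH_i$ are bounded. By (10), uniformly near $0$,

$$J^\delta:=\mathbb E[\psi_1\psi_1^\top]\ \longrightarrow\ J:=\mathcal I(\theta)+\dot{\mathcal L}\dot{\mathcal L}^\top\in C^{1,\alpha}.\tag{13}$$

For the smoothed objective, the area formula gives
$$\int h(\theta_\nu(t))k(t)\,dt=\int h\,k(\dot F_\nu)\det\ddot F_\nu\,d\theta .$$
We apply (12) to this expression. For $\Omega_{\nu,s}$, we use the area formula and integrate by parts, noting that $\det(\ddot F)(\nabla k)(\dot F)=\operatorname{cof}(\ddot F)\nabla_\theta[k(\dot F)]$. The results are

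$$\begin{aligned}\Delta_n&=-\int_0^1\!\!\int\nabla h^\top\Phi\,d\theta\,d\nu,&\Phi&=\mathbb E[k_{s_n}(\dot F_\nu)\operatorname{cof}(\ddot F_\nu)(\dot r+\bar\beta)],\\ \Omega_{\nu,s}&=\int\operatorname{tr}\{\Psi\nabla g\}\,d\theta,&\Psi&=\mathbb E[k_s(\dot F_\nu)\operatorname{cof}\ddot F_\nu].\end{aligned}\tag{14}$$

### A.3 Expanding the cofactor matrix

Let $\mathsf C(M_1,\dots,M_{d-1})$ be the symmetric multilinear map with $\mathsf C(M,\dots,M)=\operatorname{cof}M$. The scalar $\operatorname{tr}\{M_d\,\mathsf C(M_1,\dots,M_{d-1})\}$ is a positive multiple of the mixed discriminant. It is symmetric in all $d$ arguments and non-negative when they are positive semidefinite [2].

Thus $\mathsf C$ is positive semidefinite and monotone on such arguments. Splitting matrices into positive and negative parts shows that, for real or complex symmetric $K_i$ and for $D\succeq0$,

$$\|\mathsf C(K_1,\dots,K_j,D,\dots,D)\|\le C\prod_i\|K_i\|\ \operatorname{tr}\mathsf C(I,\dots,I,D,\dots,D).\tag{15}$$

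We have $\ddot F_\nu=\sum_iH_i+D$ with $D=\nu\ddot r$. Expand $\operatorname{cof}\ddot F_\nu$ by multilinearity. Say that a term has *type* $(j,p,q)$ if it contains $q$ copies of $D$, $j$ distinct data indices, and $p=d-1-j-q$ repetitions. There are $O(n^j)$ terms of each type.

**Lemma 3.** *For a term of type $(j,p,q)$,*

$$\mathbb E\int_{B_{2\rho}}\operatorname{tr}\mathsf C\le\begin{cases}C\Lambda^q\rho^{d-q},&p=0,\\ C\Lambda^q\rho^{d-q-p+\alpha},&p\ge1.\end{cases}$$

*Proof.* Polarizing Piola's identity shows that $\mathsf C$ is divergence-free when its arguments are Hessians. For smooth convex $f_i$, symmetry and integration by parts give

$$\begin{aligned}\int_{B_s}\operatorname{tr}\mathsf C(\ddot f_1,\ddot f_2,\dots)&\le\int\chi(\theta/s)\operatorname{tr}\{\ddot f_1\mathsf C(I,\ddot f_2,\dots)\}\\&\le\frac{C\sup|\dot f_1|}s\int_{B_{2s}}\operatorname{tr}\mathsf C(I,\ddot f_2,\dots).\end{aligned}\tag{16}$$

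Use (16) to replace each $D$ by $I$, at a cost of $C\Lambda/\rho$ each. If $p=0$, independence and $\mathbb EH_i\preceq CI$ finish the proof.

If $p\ge1$, also remove $p-1$ repetitions, at a cost of $C/\rho$ each. One index now occurs twice, and we average over the others. It remains to bound the integral over $B_{C\rho}$ of the non-negative function

$$\mathbb E[(\operatorname{tr}H_1)^2-\operatorname{tr}H_1^2]=\sum_{ab}\partial_a\partial_bJ^\delta_{ab}-\Delta\operatorname{tr}J^\delta.$$

This identity follows by differentiating $\psi_1\psi_1^\top$ twice. Multiply it by a cutoff at scale $C\rho$ and move both derivatives onto the cutoff. Subtracting an affine function from $J^\delta$ does not change the result. By (13), $J^\delta$ is within $O(\rho^{1+\alpha})$ of the affine Taylor polynomial of $J$. The integral is therefore $O(\rho^{d-2}\rho^{1+\alpha})$, which gives the second bound. ∎

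By exchangeability, we may assume that each term uses the indices $1,\dots,j$, where $j\le d-1$. In its expectation we may also replace $\bar\beta$ by

$$\beta'=\frac1n\sum_{i<d}\beta_i+\frac{n-d+1}n\beta_d=\beta_d+O(1/n).$$

Then only the factor $k_s(\dot F_\nu)$ depends on $Z_{d+1},\dots,Z_n$. Let $\mathbb E'$ denote expectation over those observations. Put $Y_i=\psi_i+\nu\beta_i/n$ and $\varphi(\xi)=\mathbb Ee^{i\xi^\top Y_1}$. Fourier inversion gives

$$\mathbb E'k_s(\dot F_\nu)=(2\pi)^{-d}\int\hat k_s(\xi)\,e^{i\xi^\top(\nu\dot r+Y_1+\dots+Y_d)}\varphi(\xi)^{n-d}\,d\xi.\tag{17}$$

On $B_{2\rho}$, the vector $Y_1$ is bounded and its covariance is bounded below. We can therefore fix $c_0$ so that $|\varphi(\xi)|\le e^{-c|\xi|^2}$ for $|\xi|\le c_0$. Split $k_s=k^{\rm lo}+k^{\rm hi}$ according to whether $|\xi|\le c_0$.

Then $|\mathbb E'k^{\rm lo}(\dot F_\nu)|\le Cn^{-d/2}$. By Lemma 3, the low-frequency contribution to $\Psi$ from all terms of type $(j,p,q)$ has $L^1(B_{2\rho})$ norm

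$$\tilde O(n^{-1}\mu^q)\ \text{ if }p=0,\qquad\tilde O(n^{-1-(p+\alpha)/2}\mu^q)\ \text{ if }p\ge1.\tag{18}$$

For $\Phi$, these bounds are multiplied by $C\Lambda$.

### A.4 High frequencies

**Lemma 4.** *The contributions of $k^{\rm hi}$ to $\Phi$ and $\Psi$ vanish in the setting of Theorem 1(a). In the other settings, their $L^1(B_{2\rho})$ norms are negligible in a Cramér model and $\tilde O(n^{-3/2-\gamma})$ in an intercept model.*

*Proof.* Only frequencies $|\xi|\le1/s_n$ occur, which proves the first claim. Let $\varphi_\theta$ be the characteristic function of the unsmoothed score at $\theta$.

**Cramér models** Definition 1 implies $|\varphi_0(\xi)|<1$ for $\xi\ne0$, since equality would persist at all integer multiples of $\xi$. Use compactness and (10) on a bounded annulus, and Definition 1 outside it. This gives $|\varphi_\theta|\le1-c$ for $|\xi|\ge c_0$ and small $\theta$.

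For $|\xi|\le1/s_n$ we have $|\varphi-\varphi_\theta|\le C|\xi|(\delta+\|\beta\|_\infty/n)=o(1)$. Hence the high-frequency part of (17) is exponentially small. The number of terms and the bounds of Lemma 3 are polynomial in $n$.

**Intercept models** In our coordinates there is a vector $\iota$ with $x^\top\iota=1$, and $x$ has a density on that hyperplane. Both losses have the form $(x^\top\theta-y')_+-\tau(z)(x^\top\theta-y')$, where $y'$ is the response after recentering. For the hinge loss, $\tau(z)=1\{y=1\}$. In both cases, $\tau(z)$ is congruent modulo $1$ to a constant $\tau$. The score is $\varsigma_\theta x$, where $\varsigma_\theta=1\{x^\top\theta>y'\}-\tau(z)$.

We first show that $\varsigma_0$ takes two values differing by one, each with positive probability. For the quantile loss, this follows from $\iota^\top\mathcal I\iota>0$. For the hinge loss, we must also exclude $\Pr(\varsigma_0=0)=0$. In that event, the $C^1$ function $\iota^\top J\iota=\Pr(\varsigma_\theta\ne0)$ would be maximal at $0$. Then $\Pr(\varsigma_\theta=0)=o(|\theta|)$, and so $\dot{\mathcal L}(\theta)=o(|\theta|)$, contradicting Assumption 2.

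Let $\mathsf d(\xi)$ be the distance from $\xi$ to $2\pi\mathbb Z\iota$. We claim that, for small $\theta$,

$$\sqrt{1-|\varphi_\theta(\xi)|^2}\ge c\min\{1,\mathsf d(\xi)\}.\tag{19}$$

The modulus $|\varphi_\theta|$ has period $2\pi\iota$, so the Gaussian bound near the origin proves (19) for small $\mathsf d(\xi)$. For the remaining $\xi$, write
$$\varphi_0(\xi)=\sum_a\mathbb E[1\{\varsigma_0=a\}e^{ia\xi^\top x}],$$
summing over the values of positive probability. Off the line $\mathbb R\iota$, each term with $a\ne0$ has modulus strictly below $\Pr(\varsigma_0=a)$. It tends to zero as the distance from that line grows, by the Riemann–Lebesgue lemma. On the line, the two consecutive values force $|\varphi_0|<1$ outside $2\pi\mathbb Z\iota$. Compactness now gives (19) at $\theta=0$. The claim follows because $\sup_\xi|\varphi_\theta-\varphi_0|\le2\Pr(\varsigma_\theta\ne\varsigma_0)\le C|\theta|$, by (10).

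For these models we smooth the loss along $\iota$, using a smooth density $\eta$ supported in $(-\delta,\delta)$ with distribution function $\Upsilon$. Thus
$$\psi_1=x\{\Upsilon(x^\top\theta-y')-\tau(z)\},\qquad H_1=xx^\top\eta(x^\top\theta-y').$$

The left side of (19) is the standard deviation of $e^{i\xi^\top\dot\ell}$. Replacing $\dot\ell$ by $Y_1$ changes it by at most $C|\xi|(n^{-1}+\sqrt\delta)=O(n^{-1/2+\gamma})$. Put $\sigma=n^{-1/2+2\gamma}$. Where $\mathsf d(\xi)\ge\sigma$, we obtain $|\varphi|^{n-d}\le\exp(-cn^{4\gamma})$, so these frequencies contribute negligibly.

The remaining frequencies are $\xi=2\pi m\iota+\zeta$, with integer $m\ne0$ and $|\zeta|\le\sigma$. Their total volume is $O(n^{1/2+\gamma}\sigma^d)$. Here $|\varphi|$ need not be small, and we use a cancellation in the Hessian.

For smooth $f$ supported in $[-\delta,\delta]$, differentiating $\int f(a)\mathcal L(\theta-a\iota)\,da$ twice gives
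$$\mathbb E[xx^\top f(x^\top\theta-y')]=\int f(a)\ddot{\mathcal L}(\theta-a\iota)\,da .$$
Consequently,

$$\mathbb E[e^{2\pi im\iota^\top\psi_1}H_1]=e^{-2\pi im\tau}\int\eta(a)e^{2\pi im\Upsilon(a)}\ddot{\mathcal L}(\theta-a\iota)\,da=O(\delta),$$

because $\int\eta\,e^{2\pi im\Upsilon}=\int_0^1e^{2\pi imt}dt=0$. Also $\xi^\top Y_1=2\pi m\iota^\top\psi_1+O(\sigma)$. Since $H_1\succeq0$ has bounded mean, it follows that $\mathbb E[e^{i\xi^\top Y_1}H_1]=O(\sigma)$.

Each $H_i$ has rank at most one, so terms with repetitions vanish. In a term of type $(j,0,q)$, independence produces $j$ matrix arguments of size $O(\sigma)$. For a summand $\beta_i/n$ with $i\le j$, one of these is instead $O(1/n)$, which is smaller. By (15), (16) and $\Lambda\le G$, the total is at most

$$Cn^{1/2+\gamma}\sigma^d\cdot n^j\sigma^j\rho^{d-q}=\tilde O(n^{-d/2+(4d-1)\gamma}).$$

Since $d\ge4$ and $4d\gamma\le\frac12$, this is $\tilde O(n^{-3/2-\gamma})$. ∎

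### A.5 Removing the perturbation

By (14), (18) and Lemma 4, we have $\Omega_{\nu,s}=\tilde O(1/n)$. This bound passes to the unsmoothed objective, which we use in this subsection.

Since $k_s\ge cs^{-d}$ on $B_{4s}$, Lemma 1 gives

$$\operatorname{diam}\partial F_\nu^*(B_s)\le Cs\int k_s\,d\Delta F_\nu^*=-Cs\int\nabla k_s(t)^\top\theta_\nu(t)\,dt .$$

For $s\le n^{1/4}$, the region $|t|>\sqrt n$ contributes negligibly. On $|t|\le\sqrt n$, Lemma 2 lets us replace $\theta_\nu(t)$ by $g(\theta_\nu(t))$, with negligible expected error. Hence

$$\mathbb E\operatorname{diam}\partial F_\nu^*(B_s)=\tilde O(s/n),\qquad s_n\le s\le n^{1/4}.$$

Condition on $T$ and take $s=\max\{s_n,|T|\}$. This has mean $O(s_n)$, and it exceeds $n^{1/4}$ with negligible probability. By (11) and $|\nabla h|\le C\rho$, we conclude that

$$\mathbb L_n=\Delta_n+\tilde O(s_nn^{-3/2}).\tag{20}$$

### A.6 Asymptotic risk

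It remains to evaluate $\Delta_n^{\rm lo}$, the contribution of $k^{\rm lo}$ to (14). We return to the smoothed objective and put

$$\theta=u/\sqrt n,\qquad a(u)=\dot r(\theta)/\sqrt n,\qquad w=u+\nu a(u),\qquad M=I+\nu\nabla a(u).$$

Here $|u|\le2\log n$, $|a|\le\mu$ and $D=n\nu\nabla a$.

**The kernel** Substitute $\xi=\zeta/\sqrt n$ in the low-frequency part of (17). The range $|\zeta|>\log n$ is negligible. On the rest, $\hat k_{s_n}(\xi)=1+\tilde O(1/n)$, because $k_{s_n}$ is even and $s_n=O(1)$. By (10), the third cumulant of $Y_1$ is $\kappa+O(\rho)$. Assumption 2 then gives

$$\begin{aligned}(n-d)\log\varphi(\xi)={}&i\zeta^\top u-\tfrac12\zeta^\top\mathcal I\zeta+\tilde O(n^{-(1+\alpha)/2})\\&+n^{-1/2}\Big\{\tfrac i2\mathcal T[u,u,\zeta]-\tfrac12\sum_lu_l\,\zeta^\top(\partial_l\mathcal I)\zeta-\tfrac i6\kappa[\zeta,\zeta,\zeta]\Big\}.\end{aligned}$$

The factor $e^{i\nu\xi^\top\dot r}$ turns $e^{i\zeta^\top u}$ into $e^{i\zeta^\top w}$. Expanding the remaining exponentials and inverting, we obtain, uniformly,

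$$n^{d/2}\mathbb E'k^{\rm lo}(\dot F_\nu)=\phi(w)+n^{-1/2}\Big\{\mathsf E(u,w)+\nabla\phi(w)^\top\sum_{i\le d}\psi_i\Big\}+\tilde O(n^{-(1+\alpha)/2}),\tag{21}$$

where

$$\mathsf E(u,w)=\tfrac12\mathcal T[u,u]^\top\nabla\phi(w)+\tfrac12\sum_{ijl}u_l\,\partial_l\mathcal I_{ij}\,\partial_{ij}\phi(w)+\tfrac16\sum_{ijl}\kappa_{ijl}\,\partial_{ijl}\phi(w).$$

**Summing the terms** We compute $n^{1-d/2}\Phi^{\rm lo}$ up to an error $\tilde O(\Lambda n^{-(1+\alpha)/2})$ in $L^1(du)$. By (18), we may discard the terms with repetitions and the remainder in (21).

There are $\binom{d-1}qn^j(1+O(1/n))$ terms of type $(j,0,q)$. Errors in their matrix arguments are controlled by (15) and the following consequence of (16):

$$\int_{|u|\le2\log n}\operatorname{tr}\mathsf C(I,\dots,I,\underbrace{\nabla a,\dots,\nabla a}_q)\,du=\tilde O(\mu^q).\tag{22}$$

Independence gives the following contributions.

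(a) An argument $H_i$ with no accompanying factor is replaced by $\mathbb EH_i=I+n^{-1/2}\mathcal T[u]+\tilde O(n^{-(1+\alpha)/2})$.

(b) For $i\le j$, the factor $\nabla\phi^\top\psi_i$ turns $H_i$ into $\Gamma^\delta[\nabla\phi]$. Here $\Gamma^\delta[s]=\mathbb E[(s^\top\psi_1)H_1]$, which is bounded uniformly in $\delta$.

(c) For $j<i\le d$, the factor $\psi_i$ has mean $O(\rho)$. It can be discarded when it multiplies $\dot r$.

(d) Since $\mathbb E\beta_d=0$, the factor $\beta'$ contributes only together with $\psi_d$. It produces $\mathbb E[\beta_d\psi_d^\top]=\Sigma+O(\rho)$, where $\Sigma=\mathbb E[\beta(Z)\dot\ell(Z;0)^\top]$. By (22), replacing $M$ by $I$ and $w$ by $u$ in this contribution costs $\tilde O(\mu n^{-1/2})$.

To identify the limit of $\Gamma^\delta$, let $\mathbf e_l$ be the coordinate vectors. Differentiating $J^\delta$ gives
$$2\Gamma^\delta[\mathbf e_l]_{ij}=\partial_iJ^\delta_{jl}+\partial_jJ^\delta_{il}-\partial_lJ^\delta_{ij}.$$
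By (13) and boundedness, $\Gamma^\delta$ converges weak-$*$ to the same expression in $J$. That expression equals $\Gamma+O(\rho^\alpha)$ on $B_{2\rho}$. Weak convergence suffices, because the retained terms are linear in $\Gamma^\delta$, with continuous coefficients that do not depend on $\delta$.

Let $\operatorname{cof}'_M$ denote the derivative of $\operatorname{cof}$ at $M$. Summing over $q$ by the binomial theorem, the retained terms are $\sqrt n\,\mathsf Na+n^{-1/2}\Sigma\nabla\phi(u)$, where

$$\mathsf N=\{\phi(w)+n^{-1/2}\mathsf E(u,w)\}\operatorname{cof}M+n^{-1/2}\operatorname{cof}'_M\big[\phi(w)\mathcal T[u]+\Gamma[\nabla\phi(w)]\big].$$

Put $h_*(u)=\{\frac12|u|^2+\frac1{6\sqrt n}\mathcal T[u,u,u]\}\chi(u/\log n)$. Then $\sqrt n\,\nabla h(\theta)=\nabla h_*(u)+\tilde O(n^{-(1+\alpha)/2})$. Since $\int u^\top\Sigma\nabla\phi=-\operatorname{tr}\Sigma$, formula (14) yields, as $\delta\to0$,

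$$\Delta_n^{\rm lo}=-\frac1n\int_0^1\!\!\int\nabla h_*^\top\mathsf Na\,du\,d\nu+\frac{\operatorname{tr}\Sigma}{n^2}+\tilde O(\Lambda n^{-2-\alpha/2}).\tag{23}$$

**Integrating over $\nu$** The map $u\mapsto w$ is a diffeomorphism. Call its inverse $\Pi^\nu$, so that $\Pi^0=\mathrm{id}$ and $\Pi^1=\Pi$. For smooth $k$, (12) gives

$$-\int_0^1\!\!\int k(w)\nabla h_*^\top(\operatorname{cof}M)a\,du\,d\nu=\Big[\int h_*(\Pi^\nu)k\,dw\Big]_{\nu=0}^1.\tag{24}$$

Next let $f$ be a polynomial. Apply (12) to the maps $u+\nu a+t\nabla f$, integrate over $\nu$, and differentiate at $t=0$. Evaluate the derivatives of the endpoint terms by (12) again, now with $t$ as the parameter. Since $\operatorname{cof}M\,du=\nabla\Pi^\nu\,dw$, we get

$$\begin{aligned}&-\int_0^1\!\!\int\nabla h_*^\top\big\{(\nabla k(w)^\top\nabla f)\operatorname{cof}M+k(w)\operatorname{cof}'_M[\nabla^2f]\big\}a\,du\,d\nu\\&\qquad=-\Big[\int k\,\nabla h_*(\Pi^\nu)^\top(\nabla\Pi^\nu)\nabla f(\Pi^\nu)\,dw\Big]_{\nu=0}^1.\end{aligned}\tag{25}$$

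Use (24) with $k=\phi+\frac1{6\sqrt n}\sum\kappa_{ijl}\partial_{ijl}\phi$. Use $n^{-1/2}$ times (25) with each of the pairs

$$(k,f)=\big(\phi,\tfrac16\mathcal T[u,u,u]\big),\qquad(k,f)=\big(\partial_j\phi,\tfrac12u^\top\Gamma[\mathbf e_j]u\big),\quad1\le j\le d.$$

These account for all of $\mathsf N$, because $\Gamma[\mathbf e_j]_{il}+\Gamma[\mathbf e_i]_{jl}=\partial_l\mathcal I_{ij}$. The first term of (23) is therefore $n^{-1}\{\mathcal M(\Pi)-\mathcal M(\mathrm{id})\}$, where

$$\mathcal M(\Pi)=\mathbb E\big[h_*(\Pi)(1+n^{-1/2}e)-n^{-1/2}\nabla h_*(\Pi)^\top(\nabla\Pi)v(\Pi)\big].$$

For each fixed $m$, we have

$$|U-\Pi|\le\mu,\qquad\mathbb E[(1+|U|^2)^m\|I-\nabla\Pi\|]\le C_m\mu.\tag{26}$$

For the second bound, dominate the norm by $\operatorname{tr}(I-\nabla\Pi)=\operatorname{div}(\mathrm{id}-\Pi)$ and integrate by parts.

Removing the cutoff from $h_*$ has a negligible effect. What remains is a quadratic polynomial in $n^{-1/2}$:

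- The constant term of $\mathcal M(\Pi)-\mathcal M(\mathrm{id})$ is $\mathbb L^{(1)}(\Pi)$.
- The coefficient of $n^{-1/2}$ is $\mathbb L^{(2)}(\Pi)$, since the integrand of $\mathbb L^{(2)}(\mathrm{id})$ is odd.
- The coefficient of $n^{-1}$ is $O(\mu)$, by (26).

Hence

$$\Delta_n^{\rm lo}=\mathbb L^{(1)}(\Pi)n^{-1}+\mathbb L^{(2)}(\Pi)n^{-3/2}+n^{-2}\operatorname{tr}\Sigma+\tilde O(\Lambda n^{-2-\alpha/2}).$$

By Lemma 4, high frequencies add $\tilde O(n^{-2-\gamma})$ in the intercept case of Theorem 2, and a negligible amount otherwise. The error in (20) is $\tilde O(n^{-3/2})$, $\tilde O(n^{-5/2})$ and $\tilde O(n^{-2-\gamma})$ in the three settings. Finally, $\Sigma=0$ in Theorem 1, and $\operatorname{tr}\Sigma=\mathbb E[b^\top\dot\ell]-\operatorname{tr}\{A\mathcal I\}$ in Theorem 2. This proves both theorems, with any $c<\gamma$. ∎

## B Proof of Proposition 1

In both examples $\mathcal T$, $\kappa$ and $\Gamma$ vanish, so $\mathbb L^{(2)}=0$.

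(a) Let $Z$ be uniform on $\Theta=[-\frac12,\frac12]$, and let $\ell=\frac12|z-\theta|$. Then $\mathcal L(\theta)-\mathcal L(0)=\frac12\theta^2$. Take $r(\theta)=(k+\frac14)\theta$ with $k=\lfloor\Lambda\rfloor-1$.

For odd $n$, the regularized estimate is the order statistic of rank $(n+1)/2-k$. The mean and variance of the beta distribution give $\mathbb L_n=k^2/\{2(n+1)(n+2)\}$. Hence

$$\mathcal E_n=\frac{k^2}{2(n+1)(n+2)}-\frac{(k+1/4)^2}{2n^2},$$

whose absolute value has exact order $\Lambda n^{-2}$. For $k=0$ we have $\mathbb L_n=0$, whereas (1) equals $1/32$.

(b) Let $Z$ be uniform on $\Theta=[-\sqrt3,\sqrt3]$, and take $\ell=\frac12(z-\theta)^2$ and $r=\Lambda|\theta|$. With $\mu=\Lambda/\sqrt n$, put $f(w)=\frac12(|w|-\mu)_+^2-\frac12w^2$. Then $n\mathbb L_n=\mathbb Ef(\sqrt n\bar Z)$ and $\mathbb L^{(1)}=\mathbb Ef(U)$.

The fourth cumulant of $Z$ is $-6/5$. By the local Edgeworth theorem [4, Theorem 19.2], the density $p_n$ of $\sqrt n\bar Z$ satisfies
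$$\sup_w\,(1+w^4)\Big|p_n(w)-\phi(w)+\frac{\phi^{(4)}(w)}{20n}\Big|=o(1/n).$$
Now $|f(w)|\le\mu|w|$, and $\int f\phi^{(4)}=-\int_{-\mu}^\mu\phi''=2\mu\phi(\mu)$. Thus $\mathcal E_n=-\{\phi(\mu)/10+o(1)\}\Lambda n^{-5/2}$, uniformly for $\mu\le1$. ∎

## C Proofs of the corollaries

We first linearize (6). Put $a=U-\Pi$, so that $|a|\le\mu$ and $\nabla a=I-\nabla\Pi$ is symmetric. Expanding about $\Pi=U$ and using (26) gives

$$\mathbb L^{(2)}(\Pi)=-\mathbb E[(eU-2v(U))^\top a]+\mathbb E[U^\top(\nabla a)v(U)]+O(\mu^2).$$

Since $v(U)$ is a homogeneous quadratic in $U$, integration by parts turns the second expectation into $\mathbb E[(U^\top S-d-2)v(U)^\top a]$. Therefore

$$\mathbb L^{(1)}=\mathbb E[\tfrac12|a|^2-U^\top a],\qquad\mathbb L^{(2)}=-\mathbb E[P^\top a]+O(\mu^2).\tag{27}$$

For $f$ positively homogeneous of degree $m$, polar coordinates give

$$\mathbb E[(U^\top S-d)f(U)]=m\,\mathbb Ef(U).\tag{28}$$

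Also $\mathbb E[eU]=0$, because $e\phi$ is a combination of third derivatives of $\phi$. Thus $P$ is an even polynomial in $U$ with

$$\mathbb EP=-2\mathbb Ev(U)=\nabla\operatorname{tr}\mathcal I(0)-\mathcal T[\mathcal I]=2\mathcal B.\tag{29}$$

**Corollary 1** Apply Theorem 2 with $r(\theta)=\dot{\mathcal R}^\top\theta$, $A=\ddot{\mathcal R}$ and $b=\dot\varrho(\cdot;0)-\dot{\mathcal R}$. Taylor's theorem and Hoeffding's inequality verify Assumption 4. Here $a=\dot{\mathcal R}/\sqrt n$, so (27) and (29) turn (7) into (1). ∎

**Corollary 2** Absorb $\lambda$ into $\varrho$. The convex functions $\sqrt n\{\varrho(u/\sqrt n)-\varrho(0)\}$ converge pointwise to $\varrho_1$. Their subgradients at points converging to $u$ therefore converge to $\dot\varrho_1(u)$ whenever it exists [20, Theorem 24.5]. In particular, $\sqrt n\,a\to\dot\varrho_1(U)$ almost surely and boundedly.

The first expansion follows from (7), (27) and $U^\top\dot\varrho_1(U)=\varrho_1(U)$. Moreover $2\mathbb E\varrho_1(U)=\mathbb E[\varrho_1(U)+\varrho_1(-U)]$, which is positive exactly when $K$ is not a point.

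For the next term, let $m(w)$ be the minimum value in (3), so that $a=\nabla m(U)$. By convexity, $\varrho(U/\sqrt n)-\varrho(\Pi/\sqrt n)$ lies between $|a|^2$ and $a^\top\dot\varrho(U/\sqrt n)/\sqrt n$. Hence
$$n\{\varrho(U/\sqrt n)-m(U)\}\to\tfrac12|\dot\varrho_1(U)|^2$$
almost surely and boundedly. This limit is homogeneous of degree zero. Integration by parts, (28) and dominated convergence now give

$$\mathbb E[U^\top a]=\mathbb E[(U^\top S-d)m(U)]=n^{-1/2}\mathbb E\varrho_1(U)+2n^{-1}\mathbb E\varrho_2(U)+o(1/n).$$

The domination comes from $|\varrho(\theta)-\varrho(0)-\varrho_1(\theta)|\le C|\theta|^2$. Substituting in (27) proves (8).

If $K$ is symmetric about $k_0$, then $\dot\varrho_1-k_0$ is odd. The last claim follows from (29), since $P$ is even. ∎

**Corollary 3** Near $0$, a polyhedral function equals $\varrho(0)+\varrho_1$. For $\lambda=m\sqrt n$ with $m\le M$, the map (3) therefore equals $\Pi_m$ on a ball of radius $c\sqrt n$. Theorem 1(b) gives, uniformly in $m$,

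$$n\mathbb L_n=\mathcal D(m)+n^{-1/2}\mathcal C(m)+\tilde O(1/n).\tag{30}$$

Since $\Pi_m(w)=m\Pi_1(w/m)$, a change of variables shows that $\mathcal D$ and $\mathcal C$ are smooth for $m>0$. Also, $\mathcal C$ is bounded on $[0,M]$.

The function $f_w(m)=\operatorname{dist}(w,mK)$ is convex and non-negative. Hence $(f_w^2/2)''\ge(f_w')^2$ in the sense of distributions. Moreover,
$$f_w'(m)\ge\frac{f_w(m)-f_w(0)}m\ge\operatorname{dist}(0,K)-\frac{2|w|}m,$$
which is positive for small $w$. Averaging over $w$ shows that $\mathcal D''>0$ on $(0,\infty)$.

We also have $\mathcal D(0)=0$, $\mathcal D'(0+)=-\mathbb E\varrho_1(U)<0$, and $\mathcal D(m)\to\infty$ as $m\to\infty$. This gives the unique minimizer $m^*$. It also gives, on $[0,M]$,

$$\mathcal D(m)-\mathcal D(m^*)\ge c(m-m^*)^2,\qquad|\mathcal C(m)-\mathcal C(m^*)|\le C|m-m^*|.$$

By (30), any $m$ that performs at least as well as $m^*$ satisfies $|m-m^*|=\tilde O(n^{-1/2})$. Substituting this back into (30) proves (9). ∎

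**Corollary 4** By Lemma 2, $\hat\theta_n^0=-\dot L_n(0)+O(n^{-3/5})$ outside an event of negligible probability. Taylor's theorem then verifies Assumption 4 with $\gamma_0=1/10$ and

$$r(\theta)=f(0)\dot\varrho(0)^\top\theta,\qquad A=f(0)\ddot\varrho(0),\qquad b(z)=-\dot\varrho(0)\,\dot f(0)^\top\dot\ell(z;0).$$

Here $\mathbb E[b^\top\dot\ell]=-\dot f^\top\mathcal I\dot\varrho$, and the other terms of (7) are as in Corollary 1. Undoing the change of coordinates replaces $\mathcal I$ in this expression by $V$. ∎
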